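# Limits of the Analogy between Transformer Layers and the Power Method: Queries and Keys Can Select the Eigenvector

Claude

*Autonomous unpublished manuscript*

## Abstract

In a shared-weight transformer without feedforward blocks, the tokens are expected to imitate the power method and align with the principal eigenvector of the layer matrix $F$, the product of the output and value weights. We show that, for full attention with $H\ge2$ heads, this local property cannot be made global. For almost all value and output weights, and for each real eigenvector $v$ of $F$, we construct query and key matrices that select $v$. If the step size is small enough and the queries are scaled like $\log n$, all but a fraction $\varepsilon$ of $n$ random tokens come within $\varepsilon$ of $\pm v$ and stay there forever, except with probability exponentially small in $n$. We also give an explicit condition on the step size under which the balanced bipartite consensus at $\pm v$ can be made exponentially stable, and prove that it is necessary for two heads. When this condition holds and the eigenvalue is simple, the stabilizable directions near $v$ form a manifold of dimension exactly $H-1$.

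## 1 Introduction

The power method repeats the update $x\mapsto Fx/\|Fx\|$. When $F$ is positive definite with a simple largest eigenvalue, the outcome is decided by $F$ alone: almost every starting vector ends up, up to sign, at the principal eigenvector $v_1$.

A transformer can also be read as an iteration on the sphere, with depth in the role of time [1]. Li and Altafini [2] propose that its attention layers behave like power steps for the *layer matrix* $F=F_OF_V$. For shared weights, full attention and symmetric $F$ with a simple positive top eigenvalue, they prove that consensus at $v_1$ is locally asymptotically stable, under a mild bound on the step size and for any queries and keys. Their experiments lead them to suggest that nearly all initial tokens converge to it. They also leave open whether a multihead layer can have a stable *bipartite consensus*, in which the tokens are divided between two antipodal points.

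In this paper we determine how much of this picture survives when the value and output weights are frozen and only the queries and keys are chosen. Generically, every real eigenvector of $F$ can take the place of $v_1$. With a small step size, it captures most of a long sequence of random tokens for all later layers (Theorem 1). Under an explicit step size condition, it carries an exponentially stable bipartite consensus (Theorem 2), which answers the open question. The freedom does not extend to arbitrary directions: for heads of dimension at least two, almost no direction can be stabilized in this way (Theorem 3 and Corollary 1).

The closest earlier results concern a single head. Stable bipartite equilibria are studied in [2, 3, 4], and the basins reported in [2, 4] are very small. Kuehn and Yoon [5] analyze selection of the two extreme eigenvectors when the score matrix equals a symmetric value matrix. For causal attention, Yi [6] constructs attractors that hold some tokens off the principal axis, for an open set of initial conditions. At low temperature, the mean-field dynamics is first drawn to a subspace that depends on the queries and keys [7, 8]. The estimate of [8] assumes an invertible score matrix and covers times of order $\log\beta$, where $\beta$ is the inverse temperature. In the simulations of [8], a dominant eigenspace of the value matrix takes over afterwards. Theorem 1, in contrast, holds at infinite depth, with probability tending to one, at every real eigenvector, and with the rank $d/H$ that each head actually has.

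Tokens can also be steered by editing the output matrix [2] or with the help of feedforward blocks [9, 10]. Our construction uses neither, and leaves $F$ unchanged.

## 2 Model formulation

Let $d=Hr$, with $H\ge2$ heads of dimension $r$. Head $h$ has query, key and value matrices $F_Q^{(h)},F_K^{(h)},F_V^{(h)}\in\mathbb R^{r\times d}$ and an output block $F_O^{(h)}\in\mathbb R^{d\times r}$. The value and output blocks assemble into $F_V,F_O\in\mathbb R^{d\times d}$. Denote
$$
M_h=F_O^{(h)}F_V^{(h)},\qquad B_h=(F_Q^{(h)})^TF_K^{(h)},\qquad F=F_OF_V=\sum_hM_h .
$$
The shared-weight model of [2], for tokens $x_1,\dots,x_n\in\mathbb S^{d-1}$ and step size $\eta>0$, is
$$
x_i(t+1)=\frac{x_i(t)+\eta y_i(t)}{\|x_i(t)+\eta y_i(t)\|},\qquad y_i=\sum_hM_hm_i^h,\qquad m_i^h=\sum_jA^{(h)}_{ij}x_j, \tag{1}
$$
where
$$
A^{(h)}_{ij}=\frac{\exp(x_i^TB_hx_j)}{\sum_{l=1}^n\exp(x_i^TB_hx_l)} .
$$

**Assumption 1.** The matrix $F$ is invertible, $v$ is a real unit eigenvector of $F$ with eigenvalue $\lambda$, and

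- (a) for each $h$, the vector $v$ lies neither in the kernel nor in the row space $\mathcal R_h$ of $F_V^{(h)}$;
- (b) the vectors $M_1v,FM_1v,\dots,F^{d-1}M_1v$ span $\mathbb R^d$.

No symmetry is required, and $\lambda$ may lie anywhere in the spectrum. The assumption is generic even after $F$ has been fixed.

**Proposition 1.** *Let $F$ have $d$ distinct nonzero eigenvalues. For almost every $F_V$, with $F_O=FF_V^{-1}$, Assumption 1 holds at every real unit eigenvector of $F$. Consequently, the same is true for almost every pair $(F_O,F_V)$.*

All proofs are in the Supplementary Materials.

### 2.1 Random tokens: Alignment with a prescribed eigenvector

We tie the keys to the values and the queries to the outputs:
$$
F_K^{(h)}=F_V^{(h)},\qquad F_Q^{(h)}=-\beta\,(F_O^{(h)})^TP,\qquad\text{so that}\quad B_h=-\beta PM_h . \tag{2}
$$
The matrix $P$ is positive semidefinite with kernel $\operatorname{span}(v)$. It is given explicitly in Lemma 1 and depends only on $F_O$, $F_V$ and $v$.

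**Theorem 1.** *Consider the system (1)–(2) under Assumption 1. Let the $n\ge2$ initial tokens be independent, with a common law $\mu$ having a positive density on $\mathbb S^{d-1}$. For every $\varepsilon\in(0,1)$ there are $\eta_0,c,C>0$, depending only on $F_O,F_V,v,\mu,\varepsilon$, such that the following holds whenever $\eta\le\eta_0$ and $\beta\ge C\log n$.*

*With probability at least $1-Ce^{-cn}$, there are disjoint nonempty index sets $\mathcal V_+,\mathcal V_-$ with $|\mathcal V_+|+|\mathcal V_-|\ge(1-\varepsilon)n$ and*
$$
\|x_i(t)\mp v\|\le\varepsilon\qquad\text{for all } i\in\mathcal V_\pm\text{ and all }t\ge C/\eta .
$$

For instance, let $F$ be positive definite with simple spectrum, with $\lambda_1/\lambda_2$ as large as we like, and let $v$ belong to its smallest eigenvalue. The local theorem of [2] applies, so consensus at $v_1$ is asymptotically stable. Yet its basin has exponentially small probability, and most tokens end up almost orthogonal to $v_1$.

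The mechanism is as follows. Under (2), each head of token $i$ looks for the token whose value most decreases $x_i^TPx_i$. A token near $v$ has two useful options. It can attend to itself in all heads, which produces a power step. Or one head can attend to a token near $-v$, which reverses the contribution of that head. We choose $P$ so that one of these options always decreases $x_i^TPx_i$. The two antipodal groups then hold each other in place.

### 2.2 Bipartite consensus: A sharp condition on the step size

For even $n$, the *balanced state at* $w\in\mathbb S^{d-1}$ has the first $n/2$ tokens equal to $w$ and the others equal to $-w$. We call $w$ *stabilizable* if some queries and keys make this state an exponentially stable equilibrium of (1). This means that the Jacobian on $(\mathbb S^{d-1})^n$ has spectral radius less than one.

Let $\Pi=I-ww^T$. For a matrix $M$, let $\bar M$ be the restriction of $\Pi M$ to $w^\perp$, and write $F_\theta=\sum_h\theta_hM_h$. We call $w$ *admissible* if there are $\kappa>0$ and $\theta\in\mathbb R^H$, with nonzero entries and $\max_h|\theta_h|=1$, such that $F_\theta w=\kappa w$ and $\Pi M_1w$ is a cyclic vector for both $\bar F$ and $\bar F_\theta$. Under Assumption 1 the eigenvector $v$ is admissible, with $\theta_h=\operatorname{sgn}\lambda$ and $\kappa=|\lambda|$.

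**Theorem 2.** *Let $n\ge4$ be even and let $w$ be admissible. If*
$$
\bigl|\,d-2+\eta(\operatorname{tr}F-w^TFw)\,\bigr|<d\,(1+\eta\kappa), \tag{3}
$$
*then $w$ is stabilizable, with every $B_h$ of rank one and independent of $n$. If $H=2$ and (3) fails, no queries and keys make the balanced state at $w$ even a Lyapunov stable equilibrium.*

Condition (3) holds for all small $\eta$. At an eigenvector with $|\lambda|\ge|\operatorname{tr}F|/(d-1)$, it holds for every $\eta$.

### 2.3 Directions that cannot be imposed

Whatever the weights, a layer sends the balanced state at $x$ to the balanced state at $f(x)$, where $f(x)$ is the normalization of
$$
x+\eta\sum_h\tanh(x^TB_hx)\,M_hx . \tag{4}
$$
Both constructions above produce a small closed ball that $f$ maps into its interior. Near most directions no such ball exists.

**Theorem 3.** *Suppose that $w,M_1w,\dots,M_Hw$ are linearly independent. Then $w$ has a neighborhood $\mathcal U\subset\mathbb S^{d-1}$ such that, for all $\eta$ and all $B_1,\dots,B_H$, no closed topological ball in $\mathcal U$ is mapped into its interior by $f$. In particular, $w$ is not stabilizable.*

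**Corollary 1.** *Let Assumption 1 hold with $\lambda$ simple, let $n\ge4$ be even, and suppose that (3) holds at $w=v$. In a neighborhood of $v$, the set of stabilizable directions is a smooth manifold of dimension $H-1$. If $H<d$, the set of all stabilizable directions has measure zero in $\mathbb S^{d-1}$.*

## 3 A small-scale example

Take $d=H=2$, $\eta=1$ and
$$
F_V=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad F_O=\frac12\begin{bmatrix}\lambda_1&\lambda_1\\1&-1\end{bmatrix},\qquad F=\operatorname{diag}(\lambda_1,1),\quad\lambda_1>1 .
$$
By Theorem 2, the non-principal eigenvector $e_2$ is stabilizable exactly when $\lambda_1<4$. For $\lambda_1=3$, one solution is
$$
B_1=\Bigl((\log3)\,e_2-\tfrac{125}{27}e_1\Bigr)e_2^T,\qquad B_2=(\log 3)\,e_2e_2^T .
$$
By Lemma 8, the Jacobian at the balanced state has eigenvalues $5/6$, $1/2$ and $-5/6$, the last with multiplicity $n-2$.

## 4 Discussion

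At consensus all heads average the same vector, so only their sum $F$ matters. This is why the power method describes the dynamics there. Once tokens occupy two antipodal regions, attention can give different signs to different heads, and the individual matrices $M_h$ act as control inputs. Assumption 1(b) is the Kalman rank condition for one such input.

The second head is essential in Theorem 2. With one head, the input at an eigenvector is radial and the normalization removes it. For positive definite $F$, Lemma 8 then shows that the balanced state at any eigenvector with $\lambda<\lambda_1$ is unstable.

A global version of the theorem of [2], valid for all $n$ and all small $\eta$, must therefore restrict the queries and keys or the way $F$ is divided among the heads. No lower bound on $\lambda_1/\lambda_2$ suffices.

## 5 Limitations

As in the theorem of [2], we use full attention and $L_2$ normalization, and omit the feedforward blocks. Our queries and keys are designed, so the results do not contradict the experiments of [2] on trained weights.

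Theorem 1 gives approximate alignment of most tokens, not convergence of all of them. Its constants are not estimated. The proof needs the initial tokens to form a fine net of the sphere, and hence needs $n$ at least exponential in $d$. Theorem 2 gives exact convergence, but it is local and concerns equal group sizes. We prove the necessity of (3) only for $H=2$.

# Supplementary Materials

## A Genericity of Assumption 1

**Proof of Proposition 1.** Since $1\le r<d$, condition (a) fails only on a proper algebraic set of matrices $F_V$.

Since the eigenvalues of $F$ are distinct, the Vandermonde determinant shows that (b) holds if and only if $l^TM_1v\ne0$ for each of the $d$ (possibly complex) left eigenvectors $l$. We have $M_1=FR$ with $R=F_V^{-1}\operatorname{diag}(I_r,0)F_V$, so $l^TM_1v$ is a nonzero multiple of $l^TRv$. This is a rational function of $F_V$, and it suffices to show that it is not identically zero.

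As $F_V$ varies, $R$ ranges over all real projections of rank $r$. Pick a real $y$, not parallel to $v$, with $l^Ty\neq0$. Choose $R$ with $y$ in its range and $v-y$ in its kernel. Then $l^TRv=l^Ty\ne0$.

Up to scale there are finitely many pairs $(l,v)$, which proves the first claim. The second follows from Fubini's theorem and the change of variables $(F,F_V)\mapsto(FF_V^{-1},F_V)$. ∎

## B Analysis of the dynamics with random tokens

Theorem 1 is obtained from seven lemmas. We first build two caps around $\pm v$ that tokens cannot leave. We then show that almost every initial point reaches them under an idealized dynamics, and that the tokens follow this dynamics for long enough.

Throughout this section, Assumption 1 and (2) are in force, and
$$
\Gamma=\sum_h\|M_h\|,\qquad \delta=\frac{\log n}{\beta},\qquad \Pi=I-vv^T,\qquad b_h=\Pi M_hv .
$$
We always take $\eta\Gamma\le1/4$. Since $\|y_i\|\le\Gamma$, the update (1) is well defined.

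### B.1 Two invariant caps

The matrix $P$ comes from Bass's Gramian method for linear stabilization [11].

**Lemma 1.** *The operator on $v^\perp$ given by*
$$
W=2\int_0^\infty e^{-8\Gamma s}\,e^{-s\bar F}\Bigl(\sum_hb_hb_h^T\Bigr)e^{-s\bar F^T}\,ds
$$
*is positive definite. Let $P=W^{-1}$ on $v^\perp$ and $Pv=0$, and set $E(x)=x^TPx$ and $c_h(x)=x^TPM_hv$. Then, for all $x\in\mathbb R^d$,*
$$
x^TPFx=-4\Gamma E(x)+\sum_hc_h(x)^2,\qquad\sum_hc_h(x)=0 . \tag{5}
$$

**Proof.** The integral converges because $\|\bar F\|\le\Gamma$. If $u\in v^\perp$ and $u^TWu=0$, then $u$ is orthogonal to all the vectors $\bar F^jb_1=\Pi F^jM_1v$. These span $v^\perp$ by (b), so $u=0$.

Integrating the derivative of the integrand gives
$$
(\bar F+4\Gamma I)W+W(\bar F+4\Gamma I)^T=2\sum_hb_hb_h^T .
$$
Evaluate both quadratic forms at $Px$. Since $PF=P\bar F\Pi$, this gives the first identity. The second follows from $PFv=0$. ∎

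There is a constant $C_0$ such that, for unit vectors $x$,
$$
\|x\mp v\|\le C_0\sqrt{E(x)}\qquad\text{whenever }\pm v^Tx\ge0 . \tag{6}
$$

The next lemma is the standard entropy bound for a softmax. It lets us treat each head as an approximate linear minimization over the tokens, a viewpoint used for hardmax attention in [12].

**Lemma 2.** *For all $i,j,h$, we have $x_i^TPM_hm_i^h\le x_i^TPM_hx_j+\delta$.*

**Proof.** Put $a_l=x_i^TPM_hx_l$, $Z=\sum_le^{-\beta a_l}$ and $A_l=e^{-\beta a_l}/Z$. Then
$$
\beta\sum_lA_la_l=-\sum_lA_l\log A_l-\log Z\le\log n+\beta a_j .\qquad∎
$$

Denote
$$
\mathcal C_\pm=\{x\in\mathbb S^{d-1}:E(x)\le\rho,\ \pm v^Tx>0\},\qquad \rho_*=\frac{4H\delta}{\Gamma}+2\eta\Gamma\|P\| .
$$

**Lemma 3.** *There is $\rho_0>0$, depending only on $F_O,F_V,v$, with the following property. Let $\rho_*\le\rho\le\rho_0$, and suppose that both $\mathcal C_+$ and $\mathcal C_-$ contain a token at time $t$. Then every token $i$ lying in a cap at time $t$ lies in the same cap at time $t+1$, and*
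$$
E(x_i(t+1))\le(1-\eta\Gamma)E(x_i(t))+\eta\Gamma\rho_* . \tag{7}
$$

**Proof.** Choose $\rho_0$ so that
$$
C_0\sqrt{\rho_0}\le\tfrac12,\qquad \Gamma\bigl(C_0\|P\|^{1/2}+2\bigr)\sqrt{\rho_0}\le\sqrt{2\Gamma}/H .
$$
The dynamics commutes with a global change of sign, so we may assume $x=x_i(t)\in\mathcal C_+$. Let $x'$ be a token in $\mathcal C_-$, and write $E=E(x)$ and $c_h=c_h(x)$. We claim that there are $\xi_h\in\{x,x'\}$ with
$$
\sum_hx^TPM_h\xi_h\le-2\Gamma E . \tag{8}
$$

*Case 1: $\sum_hc_h^2\le2\Gamma E$.* Take $\xi_h=x$ for all $h$ and apply (5).

*Case 2: $\sum_hc_h^2>2\Gamma E$.* Let $c_k$ be the largest of the $c_h$. Since they sum to zero,
$$
2Hc_k\ge\sum_h|c_h|>\sqrt{2\Gamma E}.
$$
Take $\xi_k=x'$, and $\xi_h=x$ for $h\ne k$. If these were exactly $-v$ and $v$, the sum in (8) would be $-2c_k$. By (6) and $\|Px\|\le\sqrt{\|P\|E}$, the actual sum is at most
$$
-\frac{\sqrt{2\Gamma E}}{H}+\Gamma C_0\sqrt{\|P\|\rho E}\le-2\Gamma\sqrt{\rho E}\le-2\Gamma E .
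$$

This proves (8), and Lemma 2 gives $x^TPy_i\le-2\Gamma E+H\delta$. Hence
$$
E(x+\eta y_i)\le(1-4\eta\Gamma)E+2\eta H\delta+\eta^2\Gamma^2\|P\| .
$$
Divide by $\|x+\eta y_i\|^2\ge(1-\eta\Gamma)^2\ge1/2$ and use $1-4\eta\Gamma\le(1-\eta\Gamma)^3$. This gives (7), so $E(x_i(t+1))\le\rho$. Finally $v^T(x+\eta y_i)\ge\frac12-\frac14>0$, so the token remains in $\mathcal C_+$. ∎

### B.2 The idealized dynamics

Define
$$
p_h(z)=M_h^TPz\in\mathcal R_h,\qquad\varphi(z)=\sum_h\|p_h(z)\| .
$$
Since $F$ is invertible, there is $c_0>0$ with
$$
\varphi(z)\ge\|F^TPz\|\ge c_0\sqrt{E(z)} . \tag{9}
$$
From now on, fix $0<\rho\le\min\{\rho_0,(c_0/\Gamma)^2\}$ such that $E(u)>\rho$ for every unit vector $u\in\bigcup_h\mathcal R_h$. This is possible by (a). Let
$$
\Omega=\{z\ne0:E(z)\ge\tfrac\rho2\|z\|^2\}.
$$

If each head could minimize over the whole unit ball, the attention output at $z$ would belong to
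$$
G(z)=\Bigl\{\sum_hM_h\xi_h:\ \|\xi_h\|\le1,\ \ p_h(z)^T\xi_h=-\|p_h(z)\|\ \text{ for all }h\Bigr\}.
$$
This set depends only on the direction of $Pz$. For $g\in G(z)$ and any $\xi'_h$ in the unit ball,
$$
z^TPg=-\varphi(z)\le z^TP\sum_hM_h\xi_h' . \tag{10}
$$
The idealized dynamics, before normalization, is the differential inclusion
$$
\dot z\in\|z\|\,G(z). \tag{11}
$$

We use the following standard fact [13, §7]. If a set-valued map has closed graph, nonempty compact convex values and linear growth, then the associated inclusion has absolutely continuous solutions through every point, forward and backward for all times. Moreover, the solutions on a bounded closed interval that start in a compact set form a compact set in the uniform norm. These hypotheses hold for (11).

Positive multiples of solutions are solutions, and $e^{-\Gamma s}\le\|z(s)\|/\|z(0)\|\le e^{\Gamma s}$ for $s\ge0$. For $x=z/\|z\|$, (9) and (10) give
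$$
\frac{d}{ds}E(x)\le-2c_0\sqrt{E(x)}+2\Gamma E(x),
$$
which is nonpositive when $E(x)\le\rho$. Therefore *a solution that lies in $\Omega$ at some time lies in $\Omega$ at all earlier times.*

The map $G$ is discontinuous, and (10) controls differences of solutions only modulo $v$. The next lemma supplies the missing coordinate.

**Lemma 4.** *There are vectors $\ell_1,\dots,\ell_H$ such that the Lipschitz map $\ell(z)=\sum_h\|p_h(z)\|\,\ell_h$ satisfies $\ell(z)^Tv=\varphi(z)$ and*
$$
\ell(z)^T\Bigl(\sum_hM_h\xi_h'-g\Bigr)=\sum_h\ell_h^TM_h\bigl(\|p_h(z)\|\,\xi_h'+p_h(z)\bigr) \tag{12}
$$
*for all $g\in G(z)$ and all $\xi'_h\in\mathbb R^d$. In particular, $\ell(z)^Tg$ is constant on $G(z)$.*

**Proof.** Since $F_O$ is invertible, $\mathbb R^d$ is the direct sum of the column spaces of the $F_O^{(h)}$. By (a), the vector $v=\lambda^{-1}\sum_hF_O^{(h)}F_V^{(h)}v$ has a nonzero component in each summand. We can therefore choose $\ell_h$ with $\ell_h^Tv=1$ and $\ell_h^TM_k=0$ for $k\ne h$.

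The vectors $\xi_h$ that define $g\in G(z)$ satisfy $\|p_h(z)\|\xi_h=-p_h(z)$, including when $p_h(z)=0$. Substitution gives (12). ∎

Let $\mathcal G_S$ be the set of unit vectors from which some solution of (11) satisfies $E(z(s))\le\frac\rho2\|z(s)\|^2$ at some time $s\in[0,S]$. It is closed, by compactness of the set of solutions.

**Lemma 5.** *The increasing union $\bigcup_{S>0}\mathcal G_S$ has full measure in $\mathbb S^{d-1}$.*

**Proof.** Let $\mathcal N$ be the cone of positive multiples of the remaining unit vectors. It is a Borel set. We show that it meets every line parallel to $v$ in at most one point. The claim then follows from Fubini's theorem.

A solution starting in $\mathcal N$ stays in $\Omega$. In the new time $\tau=\int_0^s\|z\|$, it satisfies $dz/d\tau\in G(z)$, so $d\sqrt{E(z)}/d\tau\le-c_0$. Thus $\tau_\infty=\int_0^\infty\|z\|$ is finite. The curve is Lipschitz in $\tau$, so it has a limit at $\tau_\infty$. This limit is $0$, since otherwise the integral would diverge.

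Let $z_1,z_2$ be two such curves, parametrized by $\tau$, with $z_1(0)-z_2(0)\in\operatorname{span}(v)$. By (10), $E(z_1-z_2)$ is nonincreasing, so $Pz_1=Pz_2$ while both are defined. For each curve, the terminal time is the first time at which $Pz$ vanishes. Hence the terminal times agree.

Write $z_1-z_2=a(\tau)v$. Since $G(z_1)=G(z_2)$, Lemma 4 gives $\varphi(z_1)\,a'(\tau)=0$ almost everywhere. Before the terminal time $\varphi(z_1)>0$, so $a$ is constant. It vanishes at the terminal time, and therefore $z_1(0)=z_2(0)$. ∎

### B.3 Comparison with the token dynamics

A head can imitate (11) as long as there are tokens near all unit vectors of its row space. We measure this by
$$
\chi(t)=\max_h\ \max_{u\in\mathcal R_h,\ \|u\|=1}\ \min_j\|x_j(t)-u\| .
$$
In the next two lemmas $S>0$ is fixed, and $C$ denotes constants that depend only on $F_O,F_V,v,\rho,S$.

**Lemma 6.** *Let $t\eta\le S$. Let $\bar z$ solve (11) on $[0,t\eta]$, with values in $\Omega$ and $\|\bar z(0)\|=1$. Then, for every token $i$,*
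$$
\Bigl\|x_i(t)-\frac{\bar z(t\eta)}{\|\bar z(t\eta)\|}\Bigr\|^2\le C\Bigl(\|x_i(0)-\bar z(0)\|^2+\delta+\eta+\eta\sum_{k<t}\chi(k)^2\Bigr).
$$

**Proof.** Define a piecewise linear curve by $z(0)=x_i(0)$ and $\dot z=\|z(k\eta)\|\,y_i(k)$ on $(k\eta,(k+1)\eta)$. By induction, $z(k\eta)$ is a positive multiple of $x_i(k)$, and $\|z\|\le e^{\Gamma S}$.

Work on one such interval, and write
$$
\hat z=z(k\eta),\quad y=y_i(k),\quad m^h=m_i^h(k),\quad \Delta=z-\bar z,\quad \sigma^2=\|\Delta\|^2+\chi(k)^2+\delta+\eta .
$$
We have $\|z-\hat z\|\le C\eta$. Almost everywhere $\dot{\bar z}=\|\bar z\|g$ with $g\in G(\bar z)$, so
$$
\dot\Delta=\|\hat z\|(y-g)+(\|\hat z\|-\|\bar z\|)\,g. \tag{13}
$$
The last term has norm at most $C\sigma$.

*Accuracy of the heads.* Let $\hat p_h=p_h(\hat z)$. If $\hat p_h\ne0$, some token $x_j(k)$ is within $\chi(k)$ of $-\hat p_h/\|\hat p_h\|$. That token satisfies $\hat p_h^Tx_j(k)\le-\|\hat p_h\|(1-\chi(k)^2/2)$. By Lemma 2,
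$$
\|\hat p_h\|+\hat p_h^Tm^h\le C\sigma^2, \tag{14}
$$
and this is trivial if $\hat p_h=0$. Since $\|m^h\|\le1$, it follows that
$$
\bigl\|\,\|\hat p_h\|m^h+\hat p_h\bigr\|^2\le2\|\hat p_h\|\bigl(\|\hat p_h\|+\hat p_h^Tm^h\bigr)\le C\sigma^2 . \tag{15}
$$

*The error modulo $v$.* Split
$$
\Delta^TP(y-g)=(z-\hat z)^TP(y-g)+\hat z^TP(y-g)+\bar z^TP(g-y).
$$
The first term is at most $C\eta$. The second is at most $C\sigma^2$, by (14) and $\hat z^TPg\ge-\varphi(\hat z)$. The third is nonpositive by (10). With (13), we obtain $\frac d{ds}E(\Delta)\le C\sigma^2$.

*The error along $v$.* Let $\psi=\ell(\bar z)^T\Delta$, which is a Lipschitz function of time. Replacing $\hat p_h$ by $p_h(\bar z)$ changes the vector on the left of (15) by at most $C\|\hat z-\bar z\|\le C\sigma$. Hence (12) gives $|\ell(\bar z)^T(y-g)|\le C\sigma$. The time derivative of $\ell(\bar z)$ is bounded by $C$, so (13) gives $|\dot\psi|\le C\sigma$.

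*Conclusion.* The function $\Phi=E(\Delta)+\psi^2$ satisfies $\Phi\le C\|\Delta\|^2$ and $\dot\Phi\le C\sigma^2$. Conversely, $\|\Pi\Delta\|^2\le CE(\Delta)$ and
$$
\varphi(\bar z)\,v^T\Delta=\psi-\ell(\bar z)^T\Pi\Delta .
$$
Since $\bar z\in\Omega$, (9) gives $\varphi(\bar z)\ge c_0e^{-\Gamma S}\sqrt{\rho/2}$. Thus $\|\Delta\|^2\le C\Phi$, and
$$
\dot\Phi\le C\bigl(\Phi+\chi(k)^2+\delta+\eta\bigr).
$$
Gronwall's inequality gives the stated bound for $\|\Delta(t\eta)\|^2$. The normalizations of $z$ and $\bar z$ differ by at most $2\|\Delta\|/\|\bar z\|\le C\|\Delta\|$, which completes the proof. ∎

**Lemma 7.** *If every point of the sphere is within $\alpha$ of an initial token, then $\chi(t)^2\le C(\alpha^2+\delta+\eta)$ whenever $t\eta\le S$.*

**Proof.** Let $u\in\mathcal R_h$ be a unit vector. Solve (11) backward from $u$ at time $t\eta$, and rescale the solution so that $\|\bar z(0)\|=1$. Since $u\in\Omega$, the solution lies in $\Omega$ on all of $[0,t\eta]$. Apply Lemma 6 to a token that starts within $\alpha$ of $\bar z(0)$. Maximizing over $h$ and $u$ gives
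$$
\chi(t)^2\le C(\alpha^2+\delta+\eta)+C\eta\sum_{k<t}\chi(k)^2 .
$$
By induction, $\chi(t)^2\le C(\alpha^2+\delta+\eta)(1+C\eta)^t$, and $(1+C\eta)^t\le e^{CS}$. ∎

**Proof of Theorem 1.** By Lemma 5, we can fix $S$ with $\mu(\mathcal G_S)\ge1-\varepsilon/2$. Let $\alpha>0$ be a small constant, and require $\eta,\delta\le\alpha^2$ in addition to $\eta\Gamma\le1/4$. These requirements have the form $\eta\le\eta_0$ and $\beta\ge C\log n$. Consider the event that

1. every point of the sphere is within $\alpha$ of an initial token, and
2. at least $(1-\varepsilon)n$ initial tokens lie in $\mathcal G_S$.

Cover the sphere by finitely many open caps of diameter at most $\alpha$. Each has positive $\mu$-measure, so the first condition fails with probability at most $Ce^{-cn}$. By Hoeffding's inequality, the second fails with probability at most $e^{-n\varepsilon^2/2}$. Assume that both hold.

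For small $\alpha$, both $\mathcal C_+$ and $\mathcal C_-$ contain a token at time $0$, and
$$
\rho_*\le\min\{\rho,\ \varepsilon^2/(2C_0^2)\}.
$$
By Lemma 3 and induction, both caps stay occupied, and a token that enters a cap never leaves it.

Let $x_i(0)\in\mathcal G_S$. If $E(x_i(0))\le\rho/2$, the token is already in a cap. Otherwise some solution $\bar z$ starting at $x_i(0)$ stays in $\Omega$ until a time $s\le S$ at which $E(\bar z(s))=\frac\rho2\|\bar z(s)\|^2$. By Lemmas 6 and 7, the token $x_i(\lfloor s/\eta\rfloor)$ is within $C'\alpha$ of $\bar z(s)/\|\bar z(s)\|$, where $C'$ does not depend on $\alpha$. For small $\alpha$ it therefore lies in a cap.

Let $\mathcal V_\pm$ index the tokens in $\mathcal C_\pm$ at time $\lfloor S/\eta\rfloor$. These sets are nonempty, and together they contain at least $(1-\varepsilon)n$ indices. For $i\in\mathcal V_\pm$ and $t\ge S/\eta$, (6) and (7) give
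$$
\|x_i(t)\mp v\|^2\le C_0^2\bigl(\rho_*+\rho\,e^{-\Gamma(t\eta-S)}\bigr).
$$
This is at most $\varepsilon^2$ once $t\eta$ exceeds a constant. ∎

## C Analysis of the bipartite equilibria

### C.1 The Jacobian

Write the balanced state at $w$ as $x_i=s_iw$, with $s_i=\pm1$ and $\sum_is_i=0$. In this section $\Pi=I-ww^T$ and
$$
a_h=w^TB_hw,\quad\gamma_h=\tanh a_h,\quad q_h=\Pi B_hw,\quad k_h=\Pi B_h^Tw,\quad b_h=\Pi M_hw .
$$
Define two operators on $w^\perp$ by
$$
K=\sum_h(1-\gamma_h^2)\,b_hq_h^T,\qquad L=\sum_h(1-\gamma_h^2)\,b_hk_h^T .
$$

**Lemma 8.** *For any $H\ge1$, the balanced state at $w$ is an equilibrium if and only if $\sum_h\gamma_hb_h=0$ and $D:=1+\eta\,w^TF_\gamma w>0$. In that case the Jacobian is similar to the direct sum of*
$$
J_1=\frac{I+\eta(\bar F+K)}{D},\qquad J_2=\frac{I+\eta(\bar F_\gamma+K+L)}{D},
$$
*and $n-2$ copies of $J_0=(I+\eta K)/D$.*

**Proof.** At the balanced state, $A^{(h)}_{ij}=(1+\gamma_hs_is_j)/n$, so $m_i^h=\gamma_hs_iw$. This gives (4) and the equilibrium condition.

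Perturb each $x_i$ by $u_i\in w^\perp$, and put $\bar u=\frac1n\sum_ju_j$ and $\tilde u=\frac1n\sum_js_ju_j$. To first order, the score $x_i^TB_hx_j$ changes by $s_jq_h^Tu_i+s_ik_h^Tu_j$. When $j$ is drawn with probabilities $A^{(h)}_{ij}$,
$$
\mathbb E[u_j]=\bar u+\gamma_hs_i\tilde u,\qquad\operatorname{Var}(s_j)=1-\gamma_h^2,\qquad\operatorname{Cov}(s_j,u_j)=(1-\gamma_h^2)\tilde u .
$$
The variation of $m_i^h$ is $\mathbb E[u_j]$ plus the covariance of $s_jw$ with the change of score. It equals
$$
\bar u+\gamma_hs_i\tilde u+(1-\gamma_h^2)\bigl(q_h^Tu_i+s_ik_h^T\tilde u\bigr)w .
$$
The derivative of the normalization at $Ds_iw$ is $\Pi/D$. Hence the linearized update is
$$
Du_i^+=(I+\eta K)u_i+\eta\bar F\bar u+\eta s_i(\bar F_\gamma+L)\tilde u .
$$
The tangent space is the direct sum of the three invariant subspaces $\{u_i=u\ \forall i\}$, $\{u_i=s_iu\ \forall i\}$ and $\{\bar u=\tilde u=0\}$. The update acts on them through $J_1$, $J_2$ and $J_0$ respectively. ∎

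### C.2 Stabilization

We use the pole placement theorem [14, Ch. 5]. If $b$ is a cyclic vector of a real $m\times m$ matrix $A$, then every real monic polynomial of degree $m$ is the characteristic polynomial of $A+bq^T$ for some real $q$.

**Proof of Theorem 2.** Note that $\operatorname{tr}\bar F=\operatorname{tr}F-w^TFw$, and set $\nu=(d-2+\eta\operatorname{tr}\bar F)/d$. Condition (3) reads $|\nu|<1+\eta\kappa$. At any balanced equilibrium,
$$
\operatorname{tr}(DJ_1)-(1+\eta\operatorname{tr}K)=d\nu . \tag{16}
$$
If $K$ has rank at most one, the eigenvalues of $DJ_0$ are $1+\eta\operatorname{tr}K$ and $d-2$ copies of $1$.

*Sufficiency.* Choose $\tau\in(0,1)$ with $|\nu|<1+\eta\tau\kappa$. Put $a_h=\operatorname{artanh}(\tau\theta_h)\ne0$ and
$$
B_h=(a_hw+q_h)(w+k_h/a_h)^T,
$$
with $q_h=k_h=0$ for $h\ge2$ and $q_1,k_1\in w^\perp$ still to be chosen. These matrices have rank one and agree with the notation of Lemma 8. Since $\gamma=\tau\theta$, the balanced state is an equilibrium, with $D=1+\eta\tau\kappa>1$.

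By pole placement, choose $q_1$ so that all $d-1$ eigenvalues of $DJ_1$ equal $\nu$. Then (16) gives $1+\eta\operatorname{tr}K=-\nu$. Hence both $J_1$ and $J_0$ have spectral radius less than one.

The vector $b_1$ is also cyclic for $I+\eta\tau\bar F_\theta$, and $K+L=(1-\gamma_1^2)\,b_1(q_1+k_1)^T$. A second pole placement chooses $k_1$ so that $J_2$ is nilpotent. This does not affect $J_0$ or $J_1$.

*Necessity for $H=2$.* Suppose that the balanced state is a Lyapunov stable equilibrium. Since $b_1\ne0$, the linear relations between $b_1$ and $b_2$ are the multiples of $\theta$. Thus $K$ has rank at most one, and $\gamma=\tau\theta$ with $|\tau|<1$. In particular $0<D<1+\eta\kappa$.

Stability forces all eigenvalues of $J_1$ into the closed unit disk. Since $n\ge4$, the same holds for $J_0$. By (16),
$$
d|\nu|\le(d-1)D+D<d(1+\eta\kappa),
$$
which is (3). ∎

### C.3 The obstruction

The following argument adapts Brockett's necessary condition for feedback stabilization [15].

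**Proof of Theorem 3.** The hypothesis implies $H<d$, so $d\ge2H\ge H+2$. Choose $y$ such that $w,M_1w,\dots,M_Hw,y$ are linearly independent. Let $\mathcal U$ be a neighborhood of $w$ on which $x,M_1x,\dots,M_Hx,y$ remain independent.

Suppose that $f$ maps a closed topological ball in $\mathcal U$ into its interior. Add $\epsilon y$ to the vector (4) before normalizing. By compactness, for small $\epsilon>0$ the perturbed map still sends the ball into itself. By Brouwer's theorem it has a fixed point $x$. The fixed point equation expresses $y$ as a linear combination of $x,M_1x,\dots,M_Hx$, a contradiction.

If $w$ were stabilizable, the Jacobian of $f$ at $w$ would be $J_2$, with spectral radius less than one. Small ellipsoids around $w$, in a suitable chart, would then be mapped into their interiors. ∎

**Proof of Corollary 1.** Since $\lambda$ is simple, for $\gamma$ near $\mathbf 1=(1,\dots,1)$ the matrix $F_\gamma$ has a single eigenvalue near $\lambda$. Its unit eigenvector $w(\gamma)$ near $v$ is smooth in $\gamma$ and unchanged when $\gamma$ is rescaled. Differentiating the eigenvector equation at $\mathbf 1$ gives
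$$
\partial w/\partial\gamma_h=(\lambda I-\bar F)^{-1}\Pi M_hv .
$$
As in Lemma 4, the vectors $M_hv$ are linearly independent and their sum is $\lambda v$. Therefore $\Pi M_1v,\dots,\Pi M_{H-1}v$ are independent. On the slice $\gamma_H=1$, the map $w(\gamma)$ thus parametrizes a manifold $\mathcal M$ of dimension $H-1$ through $v$.

Cyclicity and (3) are open conditions. So the points of $\mathcal M$ near $v$ are admissible, with $\theta=\operatorname{sgn}(\lambda)\gamma/\max_h\gamma_h$, and Theorem 2 shows that they are stabilizable.

Conversely, let $\Sigma$ be the set of unit vectors $w$ for which $w,M_1w,\dots,M_Hw$ are dependent. By Theorem 3, it contains every stabilizable direction. For $w\in\Sigma$ near $v$, the vectors $M_hw$ are independent, so $\lambda w=F_\gamma w$ for some $\gamma$ near $\mathbf 1$. Hence $w=w(\gamma)\in\mathcal M$.

Finally, $\Sigma$ is the zero set on the sphere of a homogeneous polynomial, namely a Gram determinant. If $H<d$, the description of $\Sigma$ near $v$ shows that this polynomial is not identically zero. So $\Sigma$ has measure zero. ∎
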